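# The Bandwidth of a Black Box: Tight Communication Bounds for Multipurpose Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The QuACK reduction of Howson, Filippi and Pike-Burke lets $m$ networked agents, each playing $n$ rounds, match the regret that any single-agent algorithm incurs in $N=mn$ rounds, up to an additive term. To do so, it relays every reward at infinite precision. We determine how much of this communication can be saved. If the reward densities are $\beta$-Hölder and bounded below, then $\tilde\Theta(N^{\min\{1,1/(2\beta)\}})$ bits are necessary and sufficient on any fixed network. Above this threshold, a reduction loses only a factor $1+\varepsilon$. Below it, every cooperative algorithm can be forced to lose a factor $(1-\varepsilon)m$, almost as much as agents who never communicate. For arbitrary $b$-bit rewards and edges of limited capacity, we show that the best speed-up is a maximum-flow value. When $b\gg\log N$ and each edge carries one reward per round, this value is one plus the maximum degree. Both lower bounds take Thompson sampling as the single-agent algorithm and hold against fully interactive, leaderless protocols.

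## 1 Introduction

In a stochastic $k$-armed bandit, an agent repeatedly picks an action and collects a random reward whose law depends on that action. When many servers or sensors face the same bandit, they can pool their observations and divide the cost of exploration. Most algorithms for this cooperative problem adapt one particular single-agent method.

Howson et al. (2024) showed that no adaptation is needed. Their reduction, QuACK, runs an arbitrary bandit algorithm $\pi$ at a leader $v$ and feeds it from queues filled by the other agents. With $m$ agents and $n$ rounds, the group regret satisfies
$$
R_G(n)\le S_\pi(mn)+3\sum_w d_{vw}\sum_a\Delta_a ,
$$
where $S_\pi$ is the single-agent regret, $d_{vw}$ is the graph distance and $\Delta_a$ is the gap of action $a$. This holds environment by environment. Whatever $\pi$ gains from a prior or a structural assumption therefore passes to the network.

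The price is that every reward travels to the leader exactly. Howson et al. close their paper by asking for a treatment of limited communication. Particular algorithms are known to need very few bits, so one might hope that a general reduction does too. We show that it does not, even for very smooth rewards, and we find how many bits it needs.

### 1.1 Related Work

*Communication-efficient bandits.* Wang et al. (2020) obtain near-minimax group regret with an amount of communication that does not grow with the horizon, and prove an $\Omega(m)$ lower bound. Barnea et al. (2025) run successive elimination on any connected graph with messages of logarithmic size. For linear bandits, Amani et al. (2023) and Salgia and Zhao (2023) prove communication lower bounds that are at most logarithmic in the horizon. Vial et al. (2020) and Hanna et al. (2022) quantise each reward to a few bits. The latter scheme accepts any bandit algorithm, but it preserves a regret bound over subgaussian environments rather than the regret on each environment. We know of no earlier communication lower bound for the guarantee that QuACK provides.

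*Distributed inference.* In Gaussian models with smoothness $\beta$, about $N^{1/(2\beta+1)}$ bits per machine give the centralised rate for estimation (Zhu and Lafferty, 2018). About $N^{2/(4\beta+1)}$ give it for signal detection (Szabó et al., 2023). Our exponent exceeds both.

Our proof follows Braverman et al. (2016) in combining an inequality of Jayram (2009) with a strong data processing inequality, here applied to random sign perturbations as in Paninski (2008). The closest lower bound is due to Dagan and Shamir (2018). They treat $J$ uncorrelated perturbations of size $\rho$, assuming that $n>J^2$ and that $n\rho^2\ln J$ is small. These conditions exclude rough densities and networks of fixed size. We cover both cases, and obtain the sharp regret factor, through a random codebook lemma in the spirit of soft covering (Wyner, 1975).

*Limited edge capacity.* Topology-dependent bounds are known for function computation (Chattopadhyay et al., 2017) and decentralised optimisation (Tyurin, 2026). We count protocols, as Drucker et al. (2014) do for the congested clique, and uncross cuts, as Svitkina and Tardos (2004) do.

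Our upper bounds use the queues of Joulani et al. (2013), Mandel et al. (2015) and Howson et al. (2024). They also use geometric batches (Perchet et al., 2016), resampling given a sufficient statistic, and approximation by histograms or exponential families (Carter, 2002; Barron and Sheu, 1991).

### 1.2 Contributions

We measure a reduction by its *speed-up* $s\in[1,m]$, which is $m$ for QuACK and $1$ for agents who work alone.

- Theorem 1 shows that, for $\beta$-smooth rewards, exceeding speed-up $s$ by a constant factor requires $\tilde\Omega(s\min\{n,(sn)^{1/(2\beta)}\})$ bits on every graph. This is so even though the hard environment can be named with $O(\log N)$ bits.
- Theorem 2 gives a black-box reduction with speed-up nearly $s$ that sends $\tilde O(ks(sn)^{1/(2\beta)}+km)$ bits. Thus communication can be polynomially sublinear in $n$ exactly when $\beta>1/2$.
- Theorems 3 and 4 treat arbitrary $b$-bit rewards under per-edge limits. They identify the optimal speed-up as a maximum flow into a single agent. Leaderless protocols and network coding cannot improve on it.

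## 2 Problem Setting

The $m\ge2$ agents are the vertices of a connected graph $G=(V,E)$ of diameter $d$. In round $t\le n$, each agent $w$ plays an action $A^w_t\in[k]$, observes a reward, and sends a binary string to each neighbour. Messages arrive before the next round. We write $N=mn$.

An environment $\nu$ gives each action $a$ a law $P_a$ on $[0,1]$, and each play draws an independent reward from that law. A *cooperative algorithm* is any rule for choosing actions and messages from local histories. It may know $G$, $n$, $\pi$ and the set of possible environments. It may also use shared randomness and unlimited computation.

We study two regimes. For $\beta>0$, put $\ell=\lceil\beta\rceil-1$ and
$$
\|f\|_\beta=\max_{0\le i\le\ell}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{\beta-\ell}} .
$$

**Assumption 1 (smooth rewards).** Each $P_a$ has a density $p_a\ge1/2$ on $[0,1]$ with $\|p_a\|_\beta\le2$.

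In this regime, an algorithm *sends $B$ bits* if its messages have total length at most $B$ on every run. Empty messages are free.

**Assumption 2 (limited capacity).** Rewards are multiples of $2^{-b}$ in $[0,1)$, and $k\le2^b$. In each round, edge $e$ carries a string of exactly $c_e\ge1$ bits in each direction.

### 2.1 Measuring Performance

Let $\Delta_a$ be the difference between the largest mean reward and the mean of $P_a$. Let $T_{aw}(n)$ count the plays of $a$ by agent $w$, and let $T'_a(t)$ count the plays of $a$ in the first $\lfloor t\rfloor$ rounds of a single-agent run of $\pi$. Then
$$
R_G(n)=\sum_a\Delta_a\,\mathbb E\sum_wT_{aw}(n),\qquad S_\pi(t)=\sum_a\Delta_a\,\mathbb E\,T_a'(t).
$$
A reduction has *speed-up* $s\in[1,m]$ and *overhead* $\Gamma$ if, for every $\pi$ and every admissible environment,
$$
R_G(n)\le\frac ms\,S_\pi(sn)+\Gamma\sum_a\Delta_a . \tag{1}
$$

Our lower bounds use finitely many two-armed environments $\nu_1,\dots,\nu_J$ with a common gap $\Delta$. A bar denotes the average over them, and TS denotes Thompson sampling with the uniform prior on them. We prove statements of the form
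$$
\bar S_{\rm TS}(N)\le(1+\varepsilon)\frac{\Delta sn}2,\qquad \bar R_G(n)\ge(1-\varepsilon)\frac{\Delta mn}2 , \tag{2}
$$
where $\varepsilon\in(0,1/2)$. The second inequality says that the network does barely better than playing at random.

Averaging (1) over the environments shows what (2) rules out. Any speed-up of at least $s(1+\varepsilon)/(1-2\varepsilon)$ needs overhead $\Gamma\ge\varepsilon N/2$, which is linear in the horizon.

In both constructions, the gap is too small to detect, but the shape of the reward distribution reveals the optimal action.

**Lemma 1.** Let $\Delta=\delta/\sqrt N$, and let $a_j$ be the optimal action in $\nu_j$. Let $\nu_j^0$ be an environment in which both actions have the same law $P_j^0$. Suppose that both reward laws of $\nu_j$ satisfy $\mathrm{KL}(\cdot\,\|P^0_j)\le4\Delta^2$.

(a) Suppose that $M\ge N$, or that $j$ can be recovered from the first $M$ rewards of any single-agent run with average error probability at most $2N^{-2}$. Then $\bar S_{\rm TS}(N)\le\Delta(M/2+4/N)$.

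(b) Suppose that a cooperative algorithm satisfies $\frac1J\sum_j\mathbb P_{\nu_j^0}(A_t^w\ne a_j)\ge\frac12-2\delta$ for all $w$ and $t$. Then $\bar R_G(n)\ge(1-7\delta)\Delta N/2$.

*Proof.* See Appendix A.1. ∎

## 3 A Lower Bound for Smooth Rewards

We write a codeword of $L$ signs into the reward density. The codebook is small enough for one agent to decode it from about $sn$ rewards. It is also large enough that a short protocol learns no more about a codeword than it would about a uniformly random sign vector. For such a vector, each transmitted bit reveals only $\tilde O(1/(sL))$ nats.

### 3.1 Hard Environments

Fix $\beta$, $\varepsilon$ and a real number $s\in[1,m]$, and put $\delta=\varepsilon/40$. Choose an infinitely differentiable $\phi$, supported in $(0,1)$, with
$$
|\phi|\le1,\qquad \phi(1-x)=-\phi(x),\qquad \int|\phi|\ge1-\delta .
$$
For $\theta\in\{\pm1\}^L$, let $f_\theta(x)=\sum_{z=1}^L\theta_z\phi(Lx-z+1)$. By scaling, $\|f_\theta\|_\beta\le C_\phi L^\beta$ for a constant $C_\phi$. Choose $c_0>0$ with $C_\phi c_0^\beta\le1/2$, and set
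$$
\gamma=\frac{4\ln N}{\delta^2},\qquad \rho=\sqrt{\frac{\gamma}{sn}},\qquad L=\min\{n,\lfloor c_0\rho^{-1/\beta}\rfloor\},\qquad \Delta=\frac\delta{\sqrt N},
$$
$$
K=e^{(1/2+3\delta)\gamma},\qquad J=2\lceil KN^6/2\rceil,\qquad \lambda=\frac{2n}L+2\ln N .
$$

We assume $n\ge\max\{m,n_0\}$. Then $\gamma$ and $\ln J$ are $O(\ln n)$, whereas $L$ and $1/\rho$ grow at least like a power of $n$. We may therefore choose $n_0=n_0(\beta,\varepsilon)$ so that
$$
\rho\le\delta,\qquad \lambda\rho^2\le\frac{4\gamma\ln N}{sL}\le1,\qquad J^2e^{-\delta^2L/2}<\frac12,\qquad n\ge\frac{300}{\delta^2}. \tag{3}
$$

Given codewords $\theta^1,\dots,\theta^J$, let $a_j=1$ for $j\le J/2$ and $a_j=2$ otherwise. The two densities of $\nu_j$ are
$$
1+\rho f_{\theta^j}(x)\pm6\Delta\left(x-\tfrac12\right),
$$
with the plus sign for action $a_j$. They satisfy Assumption 1, and their means differ by $\Delta$.

Let $\nu_j^0$ omit the linear term. Bounding KL by the $\chi^2$ divergence gives at most $3\Delta^2/(1-\rho)\le4\Delta^2$, as Lemma 1 requires.

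### 3.2 Theoretical Analysis

A reward with density $1+\rho f_\theta$ can be generated in three steps:

1. Draw a uniform *bin* $z\in[L]$.
2. Draw a *sign* $\sigma\in\{\pm1\}$ with mean $\rho\theta_z$.
3. Output $(z-1+Y)/L$, where $Y$ has density $1+\sigma\phi$ on $[0,1]$ and is computed from $\sigma$ and an independent uniform variable.

Fix the bins $\mathbf z\in[L]^n$ of one agent. For its signs $\sigma\in\{\pm1\}^n$, define
$$
p_\theta(\sigma)=\prod_{i=1}^n\frac{1+\rho\sigma_i\theta_{z_i}}2,\qquad \bar p=\mathbb E_\theta\, p_\theta,\qquad \Lambda_\theta=\frac{p_\theta}{\bar p},\qquad \psi_\theta=\min\{\Lambda_\theta,K\}.
$$
Here $\mathbb E_\theta$ always averages over the whole cube $\{\pm1\}^L$.

Let $\Phi(y)=(y-1)^2/(y+1)$. On $[0,\infty)$, this function is $3$-Lipschitz and satisfies
$$
(\sqrt y-1)^2\le\Phi(y)\le2(\sqrt y-1)^2. \tag{4}
$$

The next lemma compares the codebook with the cube. The comparison is uniform in $g$, so it also covers protocols that are tailored to the codebook.

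**Lemma 2.** There are codewords $\theta^1,\dots,\theta^J$ such that:

(a) $\langle\theta^i,\theta^j\rangle\le\delta L$ whenever $i\ne j$;

(b) for every $\mathbf z\in[L]^n$ and every distribution $g$ on $\{\pm1\}^n$,
$$
\frac1J\sum_j\Phi(\mathbb E_g\psi_{\theta^j})\le\mathbb E_\theta\,\Phi(\mathbb E_g\psi_\theta)+\frac{24}{N^2}.
$$

*Proof.* See Appendix A.2. ∎

We fix such a codebook. A single agent can decode it.

**Lemma 3.** Let $M=\lceil(1+30\delta)sn\rceil$. In $\nu_j$, the index $j$ can be recovered from the first $M$ rewards of any single-agent run with error probability at most $2N^{-2}$.

*Proof.* See Appendix A.3. ∎

The following lemma limits what one agent's signs reveal.

**Lemma 4.** (a) For all $\mathbf z$ and $\theta$, we have $p_\theta(\Lambda_\theta>K)\le2N^{-2}$.

(b) Suppose that no bin occurs more than $\lambda$ times in $\mathbf z$. Let $\vartheta$ be uniform on the cube and let $\sigma\sim p_\vartheta$. If $\vartheta\to\sigma\to W$ is a Markov chain, then $I(\vartheta;W)\le8\lambda\rho^2I(\sigma;W)$.

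*Proof.* See Appendix A.4. ∎

To combine the agents, write $H(P,Q)=\sum_\tau(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2$. Recall that $\mathrm{TV}(P,Q)^2\le H(P,Q)\le\mathrm{KL}(P\|Q)$.

**Lemma 5 (Jayram, 2009).** Let $(P_U)_{U\subseteq V}$ be distributions on a finite set. Suppose that $P_UP_{U'}=P_{U\cup U'}P_\emptyset$ pointwise for all disjoint $U$ and $U'$. Then $H(P_V,P_\emptyset)\le4\sum_wH(P_{\{w\}},P_\emptyset)$.

*Proof.* We reproduce the argument in Appendix A.5. ∎

**Theorem 1.** For all $\beta>0$ and $\varepsilon\in(0,1/2)$, there are constants $c,n_0>0$ such that the following holds. Let $n\ge\max\{m,n_0\}$ and $s\in[1,m]$. There are at most $N^{1/c}$ two-armed environments satisfying Assumption 1, with gap $\Delta=\varepsilon/(40\sqrt N)$, for which (2) holds on every graph and for every cooperative algorithm that sends
$$
B\le\frac{c\,s}{\ln^3N}\min\left\{n,\Big(\frac{sn}{\ln N}\Big)^{1/(2\beta)}\right\}\quad\text{bits.}
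$$

*Proof.* The bound for Thompson sampling follows from Lemmas 1(a) and 3. It remains to verify the hypothesis of Lemma 1(b) for a fixed agent $w_0$ and round $t$.

*Step 1: the transcript.* In $\nu_j^0$, rewards do not depend on actions, so we generate all $N$ of them in advance by the three steps above. Let $\omega$ collect the bins, the auxiliary uniform variables and the algorithm's randomness. Its law does not depend on $j$.

Call $\omega$ *good* if no agent has more than $\lambda$ rewards in one bin. A Chernoff bound shows that $\omega$ is bad with probability at most $mLe^{(e-1)n/L-\lambda}\le1/N$.

Fix a good $\omega$. Let $\Pi$ consist of all messages together with $A_t^{w_0}$. It is a function of the agents' sign vectors $(\sigma^w)_{w\in V}$. Listing the transmitted bits in order, each with its round, sender and receiver, shows that $\Pi$ takes at most $2(2m^2n+1)^B\le N^{3(B+1)}$ values.

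We have $\Pi=\tau$ exactly when each agent, given the incoming messages recorded in $\tau$, produces the outputs recorded in $\tau$. This event is therefore a product set $\prod_w E_w^\tau$.

For $U\subseteq V$, let $P^\theta_U$ be the law of $\Pi$ when the $\sigma^w$ are independent, with law $p_\theta$ for $w\in U$ and $\bar p$ otherwise. Each agent's law uses that agent's bins. Then
$$
P_U^\theta(\tau)=\prod_{w\in U}p_\theta(E^\tau_w)\prod_{w\notin U}\bar p(E^\tau_w),
$$
so Lemma 5 applies. Given $\omega$, the transcript in $\nu_j^0$ has law $P_V^{\theta^j}$. The law $P_\emptyset$ does not depend on $\theta$.

*Step 2: from the codebook to the cube.* Fix $w$. For $\Pi\sim P_\emptyset$, let $g=\bar p(\cdot\mid E_w^\Pi)$, which does not depend on $\theta$. Define
$$
y_\theta=\frac{P^\theta_{\{w\}}(\Pi)}{P_\emptyset(\Pi)}=\mathbb E_g\Lambda_\theta,\qquad \tilde y_\theta=\mathbb E_g\psi_\theta .
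$$
By Lemma 4(a),
$$
\mathbb E|y_\theta-\tilde y_\theta|=\mathbb E_{\bar p}(\Lambda_\theta-K)_+\le p_\theta(\Lambda_\theta>K)\le2N^{-2}.
$$
Hence $\mathbb E\Phi(y_\theta)$ and $\mathbb E\Phi(\tilde y_\theta)$ differ by at most $6N^{-2}$. Since $H(P^\theta_{\{w\}},P_\emptyset)=\mathbb E(\sqrt{y_\theta}-1)^2$, inequality (4) and Lemma 2(b) give
$$
\begin{aligned}
\frac1J\sum_jH(P^{\theta^j}_{\{w\}},P_\emptyset)
&\le\mathbb E\,\frac1J\sum_j\Phi(\tilde y_{\theta^j})+\frac6{N^2}\\
&\le\mathbb E\,\mathbb E_\theta\Phi(\tilde y_\theta)+\frac{30}{N^2}\\
&\le2\,\mathbb E_\theta H(P^\theta_{\{w\}},P_\emptyset)+\frac{36}{N^2}.
\end{aligned}
$$

*Step 3: information.* Realise $P_\emptyset$ by giving each agent an independent uniform vector $\vartheta^w$ and drawing $\sigma^w\sim p_{\vartheta^w}$. Given $\vartheta^w=\theta$, the transcript has law $P^\theta_{\{w\}}$. By Lemma 4(b),
$$
\mathbb E_\theta H(P^\theta_{\{w\}},P_\emptyset)\le I(\vartheta^w;\Pi)\le8\lambda\rho^2I(\sigma^w;\Pi).
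$$
The $\sigma^w$ are independent, so $\sum_wI(\sigma^w;\Pi)$ is at most the entropy of $\Pi$. That entropy is at most $3(B+1)\ln N$.

*Step 4: conclusion.* Lemma 5, Steps 2 and 3, and (3) yield
$$
\frac1J\sum_j\mathrm{TV}(P_V^{\theta^j},P_\emptyset)^2\le192\lambda\rho^2(B+1)\ln N+\frac{144}N\le\frac{3072(B+1)\ln^3N}{\delta^2sL}+\frac{\delta^2}2 .
$$
For small enough $c$ and large enough $n_0$, this is at most $\delta^2$. The average total variation distance is then at most $\delta$.

Exactly half of the $a_j$ equal $1$, so $\frac1J\sum_jP_\emptyset(A_t^{w_0}\ne a_j)=\frac12$. Averaging over $\omega$ gives
$$
\frac1J\sum_j\mathbb P_{\nu_j^0}(A_t^{w_0}\ne a_j)\ge\frac12-\delta-\frac1N\ge\frac12-2\delta .
$$
Lemma 1(b) completes the proof. ∎

## 4 A Matching Reduction

We keep the leader and the queues of QuACK. The agents now report only a summary of each batch, and the leader draws synthetic rewards that agree with this summary.

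Fix an integer $s\in[1,m]$ and a shortest path tree rooted at any leader $v$. The $s$ agents nearest to $v$, including $v$, are the *reporters*. They form a subtree. In this section, $\delta=\frac13\ln(1+\varepsilon)$.

### 4.1 Message-Passing Protocol

Divide $[0,1)$ into $L=\lceil C_1(sn\ln N)^{1/(2\beta)}\rceil$ equal bins, where $C_1$ is a large constant depending on $\beta$ and $\varepsilon$. Divide each bin into $L^\ell$ equal cells. Let $z(x)$ be the bin of $x$, and let $y(x)\in\{0,\dots,L^\ell-1\}$ be its cell within that bin.

With the convention $0^0=1$, the *summary* of $x_1,\dots,x_q$ is the list of integers
$$
\sum_{t=1}^q y(x_t)^i\,1\{z(x_t)=z\},\qquad z\in[L],\ 0\le i\le\ell .
$$
It takes $O(L\ln N)$ bits, and summaries of disjoint batches can be added on the way up the tree.

To *redraw* a batch, the leader samples uniformly from the points of $[0,1)^q$ that have the given summary. For $\beta\le1$, the summary is a histogram, and redrawing amounts to a shuffle followed by uniform noise within each bin. We make no claim about computational efficiency for $\beta>1$.

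Let $u_0=0$ and $u_i=u_{i-1}+2d+1+\lfloor\delta u_{i-1}\rfloor$.

> **Algorithm 1: Queuing with summaries**
>
> *Warm-up.* For $d$ rounds, all agents play action 1 and discard the rewards. The leader broadcasts the first action requested by $\pi$.
>
> *Phases.* After the $i$-th broadcast of action $a$, all agents play $a$ until each has played it $u_i+2d$ times, not counting the warm-up. During the last $2d$ rounds of this phase:
>
> 1. The reporters summarise their rewards from $a$ numbered $u_{i-1}+1,\dots,u_i$, and add the summaries up the tree.
> 2. The leader redraws the batch and appends it to the queue $Q_a$.
> 3. The leader answers the requests of $\pi$ from the fronts of the queues, until $\pi$ requests an action whose queue is empty.
> 4. The leader broadcasts that action.

### 4.2 Theoretical Analysis

The summary need not be sufficient for the true environment, but it is sufficient for a nearby one.

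**Lemma 6.** For every $\nu$ satisfying Assumption 1, there is an environment $\tilde\nu$ such that:

(a) in $\tilde\nu$, a redrawn batch has the same law as the original batch;

(b) if $Y\in[0,N]$ is the output of an adaptive procedure that observes at most $sn$ rewards, then $\mathbb E_\nu Y\le e^\delta\mathbb E_{\tilde\nu}Y+1/N$. The same holds with $\nu$ and $\tilde\nu$ exchanged.

*Proof.* See Appendix A.6. ∎

**Theorem 2.** Under Assumption 1, Algorithm 1 satisfies, for every $\pi$,
$$
R_G(n)\le(1+\varepsilon)\frac ms\,S_\pi(sn)+9md\sum_a\Delta_a .
$$
It sends $O\big(ks(sn\ln N)^{1/(2\beta)}\ln^2N+km\ln k\ln N\big)$ bits, with a constant that depends only on $\beta$ and $\varepsilon$.

*Proof.* Since $u_i\ge(1+\delta)u_{i-1}$, each action has $O(\ln N)$ phases. A phase sends $s-1$ summaries and $m-1$ action indices. This gives the number of bits.

First run the algorithm in $\tilde\nu$. Draw in advance an i.i.d. sequence of rewards for every agent and action (Lattimore and Szepesvári, 2020, Section 4.6). The batches occupy fixed, disjoint positions in these sequences. By Lemma 6(a), the redrawn batches of each action form an i.i.d. sequence from that action's law, independently across actions. The leader reads these sequences in order and obtains at most $sn$ rewards. Its run of $\pi$ is therefore an initial segment of a single-agent run of length $sn$.

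Suppose that the last phase of action $a$ to begin is its $i$-th. When that phase was ordered, $Q_a$ was empty, so $T_a'(sn)\ge su_{i-1}$. Hence
$$
\sum_wT_{aw}(n)\le m(u_i+3d)\le(1+\delta)\frac msT'_a(sn)+6md .
$$
The final bound also holds if $a$ has no phase.

Only the $sn$ rewards of the reporters influence the actions. We can thus apply Lemma 6(b) to the network, and then to the single-agent run:
$$
\begin{aligned}
\mathbb E_\nu\sum_wT_{aw}(n)&\le e^{2\delta}\frac ms\,\mathbb E_{\tilde\nu}T_a'(sn)+6e^\delta md+\frac1N\\
&\le e^{3\delta}\frac ms\,\mathbb E_\nu T'_a(sn)+9md .
\end{aligned}
$$
The last step uses $e^{3\delta}=1+\varepsilon\le2$ and $md\ge2$. Multiply by the gaps of $\nu$ and sum over the actions. ∎

## 5 Edges of Limited Capacity

We now drop smoothness and work under Assumption 2. Let $c(U)$ be the total capacity of the edges between $U$ and $V\setminus U$. For an integer $r\ge1$, define
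$$
F_r(U)=|U|+\frac{c(U)}r,\qquad \kappa(r)=\max_{v\in V}\ \min_{U\ni v}F_r(U)\in[1,m].
$$
By the max-flow min-cut theorem, $\kappa(r)$ is the largest rate at which one agent can collect rewards if each costs $r$ bits to transmit.

**Theorem 3.** Under Assumption 2, for every integer $3\le r\le b$, there is a reduction with speed-up $\kappa(r)$ and overhead $24m^2r2^{b-r}$.

*Proof.* Write $\kappa=\kappa(r)$, and let the leader $v$ attain the maximum in its definition.

*Blocks.* Group rewards into blocks of size $u=2^{b-r+3}\le2^b$. As a multiset, a block has at most
$$
\binom{2^b+u-1}{u}\le\Big(\frac{2e\,2^b}u\Big)^u\le2^{ru}
$$
possible values. The leader recovers an i.i.d. block by shuffling the multiset. Divide time into epochs of $h=ru$ rounds. In one epoch, each agent collects $r$ blocks and edge $e$ can carry $c_e$ blocks.

*Routes.* Add a source joined to every agent by an arc of capacity $r$, and make $v$ the sink. A cut with sink side $U$ has capacity $rF_r(U)$. There is thus an integral acyclic flow of value $r\kappa$. It splits into $r\kappa$ paths to $v$. At most $r$ of them start at any agent, and at most $c_e$ use edge $e$, all in the same direction.

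The leader sends orders along the edge directions that carry no flow. These reach every agent. Otherwise, let $U\ne V$ be the set that they reach. Every edge on the boundary of $U$ would carry flow out of $U$, and that flow could not return to $v\in U$.

*Schedule.* At the start of epoch $i$, the leader serves $\pi$ from the queues until it requests an action with an empty queue, and orders that action. Orders and blocks advance one edge per epoch. All agents play the ordered action throughout epoch $i+m$. One block is then sent along each path, and the resulting $\kappa h$ rewards are queued at the start of epoch $i+2m$. In the first $m$ epochs, the agents play action 1 and discard the rewards.

*Regret.* As in Theorem 2, the run of $\pi$ is an initial segment of a single-agent run, now of length $\lfloor\kappa n\rfloor$. When $a$ is ordered for the last time, its queue is empty. Thus the rewards of all but at most $2m$ of its orders have been consumed. Each order causes at most $mh$ plays, so
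$$
\sum_wT_{aw}(n)\le m^2h+mh\Big(\frac{T_a'(\kappa n)}{\kappa h}+2m\Big)=\frac m\kappa T_a'(\kappa n)+3m^2h .
$$
Taking expectations and summing against the gaps proves the claim. ∎

For the converse, we need small cuts around all the agents at once.

**Lemma 7.** The set $V$ has a partition into sets $U$ with $F_r(U)\le\kappa(r)$.

*Proof.* See Appendix A.7. ∎

**Theorem 4.** For every $\varepsilon\in(0,1/2)$, there is an $n_0$ such that the following holds. Let $n\ge\max\{m,n_0\}$, and let $r$ be an integer with $1\le r\le b-\log_2(32N/\varepsilon)$. Under Assumption 2, there is a finite set of two-armed environments with gap $\Delta=\varepsilon/(8\sqrt N)$ for which (2) holds with $s=\kappa(r)$, for every cooperative algorithm.

*Proof.* Put
$$
\delta=\varepsilon/8,\qquad \kappa=\kappa(r),\qquad D=\kappa rn,\qquad J=2^D(rN)^4,\qquad Z=2^{\lceil\log_2(N/\delta)\rceil}.
$$
Note that $D$ is an integer, $D\le rN$ and $N\le n^2$.

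*Environments.* We will choose labels $a_j\in\{1,2\}$ and a table of *payloads* $y_{j,z}\in\{0,1\}^r$, for $j\in[J]$ and $z\in[Z]$. In $\nu_j$, the binary digits of a reward consist of a leading bit, a uniform index $z\in[Z]$ and the payload $y_{j,z}$, padded with zeros. They fit into $b$ bits.

The leading bit is independent of the rest. Its mean is $\frac12+\Delta$ for action $a_j$ and $\frac12-\Delta$ for the other action, so the gap is $\Delta$. In $\nu_j^0$, the leading bit is fair. The KL condition of Lemma 1 again follows from the $\chi^2$ bound.

*Choosing the table.* Let $M=\lceil(1+4\delta)\kappa n\rceil$. If $M\ge N$, any table will do. Otherwise, draw the table uniformly at random.

Each of the first $M$ indices repeats an earlier one with conditional probability at most $N/Z\le\delta$. Except with probability $e^{-2\delta^2M}$, at least $(1-2\delta)M\ge(1+\delta)\kappa n$ of them are distinct. In that case, some wrong row agrees with all observed payloads with probability at most
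$$
J2^{-(1+\delta)D}\le(rN)^42^{-\delta rn}.
$$
For large $n_0$, both probabilities are at most $N^{-2}$, uniformly in $r$. Fix a table whose average decoding error is at most $2N^{-2}$. For any choice of labels, Lemma 1(a) then gives the first half of (2).

*Counting algorithms.* Fix a partition from Lemma 7. Consider any cooperative algorithm, agent $w$ and round $t$. Fix the algorithm's randomness and the indices and leading bits of all $N$ rewards. Then $A_t^w$ is a function of $j$. Let $\mathcal F$ be the set of all functions $[J]\to\{1,2\}$ that arise in this way.

Over the whole run, a part $U$ receives $r|U|n$ payload bits and $c(U)n$ bits from outside. This is at most $D$ bits. They determine the bits that $U$ sends out, of which there are at most $D$. They also determine one further bit, which we define to be $1$ if $w\in U$ and $A_t^w=2$, and $0$ otherwise.

Each part is thus described by a map from at most $D$ bits to at most $D+1$ bits. A message depends only on messages of earlier rounds. By induction over the rounds, these maps and the indices determine $j\mapsto A_t^w$. Consequently, for large $n_0$,
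$$
\ln|\mathcal F|\le N\ln Z+m(D+1)2^D\le3rN^22^D<2\delta^2J .
$$

*Choosing the labels.* Draw the $a_j$ independently and uniformly. By Hoeffding's inequality, a fixed $f\in\mathcal F$ agrees with more than $(\frac12+\delta)J$ of them with probability at most $e^{-2\delta^2J}$. By a union bound, we can fix labels for which no $f\in\mathcal F$ does so.

In $\nu_j^0$, the law of the variables that we fixed does not depend on $j$. Averaging over them gives the hypothesis of Lemma 1(b), and hence the second half of (2). ∎

## 6 Instances of the Bounds

### 6.1 Smooth Rewards

**Corollary 1.** Fix $G$, $\beta$ and a constant $1<C<m$. Let $k=2$ and $9md\le\Gamma_n=o(n)$. Consider the least number of bits with which, for every $\pi$, some cooperative algorithm guarantees
$$
R_G(n)\le C\,S_\pi(mn)+\Gamma_n\sum_a\Delta_a \tag{5}
$$
under Assumption 1. This number is $\tilde\Theta(n^{\min\{1,1/(2\beta)\}})$.

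*Proof.* For the lower bound, apply Theorem 1 with $s=1$ and with $\varepsilon$ so small that $C(1+\varepsilon)<m(1-\varepsilon)$. For large $n$, (2) contradicts (5).

For the upper bound, apply Theorem 2 with $s=m$ and $\varepsilon\le C-1$. When $\beta<1/2$, send each histogram as the list of the bins of its rewards. This costs $O(\ln N)$ bits per reward and edge. ∎

For $C=m$, independent copies of $\pi$ satisfy (5) with no communication. Up to logarithms, every constant improvement on this costs as much as a nearly lossless reduction. For Lipschitz densities, that cost is about $\sqrt n$ bits.

The dependence on the network size is also tight. Fix $\beta>1/2$ and $C>1$. Suppose that $m\ge2C$, that $n\ge\max\{m,m^{1/(2\beta-1)},n_0\}$ and that $9md\le\Gamma_n<N/16$. Apply Theorem 1 with $s=m/(2C)$ and $\varepsilon=1/4$, and Theorem 2 as above. They show that (5) costs $\tilde\Theta(mN^{1/(2\beta)})$ bits on every connected graph.

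### 6.2 One Reward per Edge

**Corollary 2.** Under Assumption 2, let $c_e=b\ge3$ for every edge, and let $\deg_{\max}$ be the maximum degree. Speed-up $1+\deg_{\max}$ is attainable with overhead $24m^2b$. If $n\ge\max\{m,n_0\}$ and $b\ge\varepsilon^{-1}\log_2(64N/\varepsilon)$, then (2) holds for some $s\le(1+\deg_{\max})/(1-\varepsilon)$.

*Proof.* If $v\in U$, every neighbour of $v$ lies in $U$ or contributes a boundary edge. So $F_b(U)\ge1+\deg(v)$, with equality for $U=\{v\}$. Hence $\kappa(b)=1+\deg_{\max}$, and Theorem 3 gives the first claim. Theorem 4 allows some $r\ge(1-\varepsilon)b$, and $\kappa(r)\le(b/r)\kappa(b)$. ∎

On the cycle, grid and star used in the experiments of Howson et al. (2024), these speed-ups are $3$, $5$ and $m$. In QuACK, some edge at the leader carries at least $(m-1)/\deg_{\max}$ rewards per round. Theorem 4 shows that, for high-precision rewards, congestion of this order is unavoidable, even on expanders.

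### 6.3 Precision and Overhead

Theorems 3 and 4 also describe what a larger overhead can buy. Overhead $24m^2r2^{b-r}$ suffices for speed-up $\kappa(r)$ at every horizon.

Conversely, take $n=\lfloor\varepsilon2^{b-r}/(32m)\rfloor$, and suppose that this is at least $\max\{m,n_0\}$. Theorem 4 shows that speed-up $\kappa(r)(1+\varepsilon)/(1-2\varepsilon)$ needs overhead at least $\varepsilon^22^{b-r}/128$. Up to a factor polynomial in $m$, $b$ and $1/\varepsilon$, each bit saved per reward doubles the overhead.

Finally, $\kappa(r)\to1$ as $r\to\infty$ with the capacities fixed. For arbitrary reward distributions on $[0,1]$, all of which QuACK covers, no finite edge capacity yields a speed-up bounded away from $1$ with sublinear overhead.

## 7 Conclusion

The exact messages in QuACK are necessary for the generality of its guarantee. With bounded precision, the attainable speed-up is a maximum flow. With smooth densities, the total cost is polynomial in the horizon, with exponent $\min\{1,1/(2\beta)\}$. In both regimes, a single leader with queues attains the limit.

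These limits concern the transfer of regret on each environment. The hard priors come from the probabilistic method, and they do not prevent cheap protocols for worst-case guarantees. It remains open to find explicit hard priors, to close the logarithmic gap in Corollary 1, and to determine the dependence on the number of actions.

## References

- Amani, Lattimore, György and Yang (2023). Distributed contextual linear bandits with minimax optimal communication cost. *ICML*.
- Anantharam, Gohari, Kamath and Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv preprint.
- Barnea, Lancewicki and Mansour (2025). Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*.
- Barron and Sheu (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics*.
- Braverman, Garg, Ma, Nguyen and Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
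- Carter (2002). Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*.
- Chattopadhyay, Langberg, Li and Rudra (2017). Tight network topology dependent bounds on rounds of communication. *SODA*.
- Dagan and Shamir (2018). Detecting correlations with little memory and communication. *COLT*.
- Drucker, Kuhn and Oshman (2014). On the power of the congested clique model. *PODC*.
- Hanna, Yang and Fragouli (2022). Solving multi-arm bandit using a few bits of communication. *AISTATS*.
- Howson, Filippi and Pike-Burke (2024). QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits. arXiv:2410.23867.
- Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
- Joulani, György and Szepesvári (2013). Online learning under delayed feedback. *ICML*.
- Lattimore and Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
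- Mandel, Liu, Brunskill and Popović (2015). The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Perchet, Rigollet, Chassang and Snowberg (2016). Batched bandit problems. *Annals of Statistics*.
- Salgia and Zhao (2023). Distributed linear bandits under communication constraints. *ICML*.
- Shalev-Shwartz and Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
- Svitkina and Tardos (2004). Min-max multiway cut. *APPROX*.
- Szabó, Vuursteen and van Zanten (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics*.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
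- Vial, Shakkottai and Srikant (2020). One-bit feedback is sufficient for upper confidence bound policies. arXiv:2012.02876.
- Wang, Hu, Chen and Wang (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.
- Wyner (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*.
- Zhu and Lafferty (2018). Distributed nonparametric regression under communication constraints. *ICML*.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

(a) Let $q$ be the posterior probability, before round $t$, that action 1 is optimal. Thompson sampling errs in that round with conditional probability $2q(1-q)$. This is at most $1/2$, and also at most $2\min\{q,1-q\}$.

The expectation of $\min\{q,1-q\}$ is the least error probability of any guess of the optimal action from the history. For $t>M$, it is at most $2N^{-2}$. The expected number of errors is therefore at most $M/2+4/N$.

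(b) By the chain rule, the KL divergence between the complete runs in $\nu_j$ and $\nu_j^0$ is at most $4N\Delta^2=4\delta^2$. Pinsker's inequality bounds their total variation distance by $\sqrt2\,\delta$. On average over $j$, each of the $N$ plays is thus suboptimal with probability at least $\frac12-(2+\sqrt2)\delta\ge\frac12(1-7\delta)$. ∎

### A.2 Proof of Lemma 2

Draw the codewords independently and uniformly. By Hoeffding's inequality and (3), property (a) fails with probability at most $J^2e^{-\delta^2L/2}<1/2$.

For (b), define
$$
\xi=\sup_{\mathbf z,g}\Big[\frac1J\sum_j\Phi(\mathbb E_g\psi_{\theta^j})-\mathbb E_\theta\Phi(\mathbb E_g\psi_\theta)\Big].
$$
The substitution $\sigma_i\mapsto\sigma_i\theta_{z_i}$ preserves $\bar p$ and maps $p_\theta$ to $p_{(1,\dots,1)}$. For uniform $g$, the value $\mathbb E_g\psi_\theta$ therefore does not depend on $\theta$. Hence $\xi\ge0$.

Let $\epsilon_1,\dots,\epsilon_J$ be independent fair signs. We use two standard facts (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9).

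- For i.i.d. $\theta^j$ and a bounded class of functions $f$, we have $\mathbb E\sup_f\sum_j(f(\theta^j)-\mathbb Ef)\le2\,\mathbb E\sup_f\sum_j\epsilon_jf(\theta^j)$.
- Composing every $f$ with a $C$-Lipschitz function multiplies $\mathbb E\sup_f\sum_j\epsilon_jf(\theta^j)$ by at most $C$.

They give
$$
\mathbb E\xi\le6\,\mathbb E\sup_{\mathbf z,g}\frac1J\sum_j\epsilon_j\mathbb E_g\psi_{\theta^j}=6\,\mathbb E\max_{\mathbf z,\sigma}\frac1J\sum_j\epsilon_j\psi_{\theta^j}(\sigma).
$$
The equality holds because a linear function of $g$ is maximised at a point mass.

For each $(\mathbf z,\sigma)$, we have $0\le\psi_\theta\le K$ and $\mathbb E_\theta\psi_\theta^2\le K\,\mathbb E_\theta\Lambda_\theta=K$. Thus, for $0<t\le1/K$,
$$
\mathbb E\,e^{t\epsilon_j\psi_{\theta^j}}=\mathbb E_\theta\cosh(t\psi_\theta)\le1+t^2K .
$$
There are $(2L)^n\le e^{N^2}$ pairs $(\mathbf z,\sigma)$. By Jensen's inequality, the expected maximum is at most $N^2/(tJ)+tK$. Taking $t=1/(KN^2)$ and using $J\ge KN^6$ gives $\mathbb E\xi\le12N^{-2}$.

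By Markov's inequality, (b) fails with probability at most $1/2$. Some codebook therefore has both properties. ∎

### A.3 Proof of Lemma 3

For each candidate $i$, compute the score $W_i=\sum_{t\le M}\operatorname{sign}f_{\theta^i}(X_t)$, where $X_t$ is the $t$-th reward. Output a candidate whose score is at least $(1-3\delta)\rho M$, if there is one.

The antisymmetry of $\phi$ gives $\int\operatorname{sign}f_{\theta^i}=0$. In $\nu_j$, whichever action is played, the conditional mean of a summand is therefore within $\frac32\Delta\le\delta\rho$ of
$$
\rho\,\frac{\langle\theta^i,\theta^j\rangle}L\int|\phi| .
$$
This mean is at least $(1-2\delta)\rho$ for $i=j$. By Lemma 2(a), it is at most $2\delta\rho$ for $i\ne j$.

The summands lie in $[-1,1]$, and $\rho^2M\ge(1+30\delta)\gamma$. By the Azuma–Hoeffding inequality, $W_j$ misses the threshold with probability at most $e^{-\delta^2\gamma/2}=N^{-2}$. Some other score reaches it with probability at most
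$$
Je^{-(1-5\delta)^2(1+30\delta)\gamma/2}\le2KN^6e^{-(1/2+5\delta)\gamma}=2N^{6-8/\delta}\le N^{-2}.
$$
Adding the two probabilities proves the lemma. ∎

### A.4 Proof of Lemma 4

(a) By the substitution in Appendix A.2, the probability $p_\theta(2^n\bar p<N^{-2})$ does not depend on $\theta$. It therefore equals $\bar p(2^n\bar p<N^{-2})$, which is at most $N^{-2}$.

Under $p_\theta$, the signs $\zeta_i=\sigma_i\theta_{z_i}$ are independent with mean $\rho$. The inequality $\ln(1+x)\le x-x^2/2+x^3/3$ gives
$$
\ln(2^np_\theta)\le\rho\sum_i(\zeta_i-\rho)+\frac{n\rho^2}2+\frac{n\rho^3}3 .
$$
Since $n\rho^2\le\gamma$, Hoeffding's inequality shows that the first term exceeds $\delta\gamma$ with probability at most $e^{-\delta^2\gamma/2}=N^{-2}$. Outside these two events,
$$
\ln\Lambda_\theta\le\delta\gamma+\frac\gamma2+\frac{\rho\gamma}3+2\ln N\le\Big(\frac12+3\delta\Big)\gamma=\ln K .
$$

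(b) First consider one bin $z$. Let $Y_z$ be its $q\le\lambda$ signs, and let $S$ be their sum. Hoeffding's lemma and $\lambda\rho^2\le1$ give
$$
\mathbb Ee^{tS}\le e^{qt^2/2}\cosh(q\rho t)\le e^{\lambda t^2}.
$$
The posterior mean is $\mu=\mathbb E[\vartheta_z\mid Y_z]=\tanh(\alpha S)$, where $\alpha=\operatorname{artanh}\rho\le\sqrt2\rho$. Both $\mu$ and $S$ are symmetric, so
$$
\mathbb Ee^{t\mu}=\mathbb E\cosh(t\mu)\le\mathbb E\cosh(t\alpha S)\le e^{2\lambda\rho^2t^2}.
$$
Let $P$ be the law of $Y_z$. For any other law $g$, the variational formula for KL gives $t\,\mathbb E_g\mu\le\mathrm{KL}(g\|P)+2\lambda\rho^2t^2$. Optimising over $t$ yields $(\mathbb E_g\mu)^2\le8\lambda\rho^2\,\mathrm{KL}(g\|P)$.

Now let $\vartheta_z\to Y_z\to W'$ be a Markov chain, and take $g$ to be the law of $Y_z$ given $W'$. Then $\mathbb E_g\mu=\mathbb E[\vartheta_z\mid W']$. A sign with mean $y$ has divergence at most $y^2$ from a fair sign. Averaging over $W'$ gives
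$$
I(\vartheta_z;W')\le8\lambda\rho^2I(Y_z;W').
$$

We finish with the usual tensorisation argument (see Anantharam et al., 2013). The pairs $(\vartheta_z,Y_z)$ are independent. Given $Y_{<z}$, the vector $\vartheta_{<z}$ is independent of $(\vartheta_z,W)$. Moreover, $\vartheta_z\to Y_z\to(W,Y_{<z})$ is a Markov chain. Therefore
$$
\begin{aligned}
I(\vartheta;W)&=\sum_zI(\vartheta_z;W,\vartheta_{<z})\le\sum_zI(\vartheta_z;W,Y_{<z})\\
&\le8\lambda\rho^2\sum_zI(Y_z;W,Y_{<z})=8\lambda\rho^2I(\sigma;W),
\end{aligned}
$$
as claimed. ∎

### A.5 Proof of Lemma 5

Let $x_U=\sqrt{P_U}-\sqrt{P_\emptyset}$. Since $H(P,Q)=2-2\sum\sqrt{PQ}$, the hypothesis gives $\|x_{U\cup U'}\|^2=\|x_U-x_{U'}\|^2$ for disjoint sets. For disjoint $U_1,\dots,U_q$, it follows that
$$
\sum_{i<j}\|x_{U_i\cup U_j}\|^2=\sum_{i<j}\|x_{U_i}-x_{U_j}\|^2\le q\sum_i\|x_{U_i}\|^2 .
$$
If $q$ is even, a uniformly random perfect matching contains each pair with probability $1/(q-1)$. We can therefore merge the sets in pairs while multiplying $\sum_i\|x_{U_i}\|^2$ by at most $q/(q-1)$.

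Start from the singletons, padded with empty sets so that their number is a power of two. Merge until only $V$ remains. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

### A.6 Proof of Lemma 6

Under Assumption 1, $\|\ln p_a\|_\beta$ is bounded by a constant depending only on $\beta$. On each bin, take the Taylor polynomial of degree $\ell$ of $\ln p_a$ at the left endpoint. On each cell, let $h_a$ be the value of that polynomial at the left endpoint of the cell.

The Taylor remainder is $O(L^{-\beta})$. The oscillation of $\ln p_a$ over a cell is $O(L^{-(\ell+1)\min\{\beta,1\}})=O(L^{-\beta})$. Let $\tilde\nu$ have densities $\tilde p_a\propto e^{h_a}$. Then, for a constant $C_\beta$,
$$
|\ln(p_a/\tilde p_a)|\le\zeta:=C_\beta L^{-\beta}.
$$
Choose $C_1$ so that $\zeta\sqrt{sn\ln N}\le\delta/3$.

(a) Within a bin, $\ln\tilde p_a(x)$ is a polynomial of degree at most $\ell$ in $y(x)$. The joint density of a batch is thus a function of its summary. Given the summary, the batch is uniform on the set from which the leader redraws it.

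(b) The log-likelihood ratio of $\nu$ against $\tilde\nu$ is a sum of at most $sn$ terms $\xi_t\in[-\zeta,\zeta]$. Under $\nu$, conditionally on the past, Hoeffding's lemma gives
$$
1=\mathbb Ee^{-\xi_t}\le e^{-\mathbb E\xi_t+\zeta^2/2}.
$$
Each conditional mean is therefore at most $\zeta^2/2$. By the Azuma–Hoeffding inequality, with probability at least $1-N^{-2}$, the sum is at most
$$
\frac{sn\zeta^2}2+2\zeta\sqrt{sn\ln N}\le\delta .
$$
This event contributes at most $e^\delta\mathbb E_{\tilde\nu}Y$ to $\mathbb E_\nu Y$. Its complement contributes at most $N\cdot N^{-2}$. The argument is symmetric in the two environments. ∎

### A.7 Proof of Lemma 7

By the definition of $\kappa(r)$, the nonempty sets with $F_r(U)\le\kappa(r)$ cover $V$. Among all covers by such sets, choose one that minimises $\sum|U|$.

Suppose that two members $U$ and $U'$ intersect. Checking each edge and vertex separately gives
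$$
F_r(U\setminus U')+F_r(U'\setminus U)\le F_r(U)+F_r(U')\le2\kappa(r).
$$
Without loss of generality, $F_r(U\setminus U')\le\kappa(r)$. Replace $U$ by $U\setminus U'$, or delete it if this set is empty. The result is a cover of smaller total size, which is a contradiction. The chosen cover is therefore a partition. ∎
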